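# On the Diameter of Edge Independent Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How far apart can a graph generative model place its nodes without memorizing a graph? We answer this question, up to logarithmic factors, for *edge independent models*. A model with $V$ expected edges and overlap $Ov$ generates graphs of expected diameter $\tilde O(1+Ov^{2/3}\,V)$, with no assumption on its edge probabilities. The exponent $2/3$ is optimal, even for the characteristic path length, and is attained by chains of barely supercritical communities. In particular, every model with edge probabilities $O(1/n)$ has expected diameter $\tilde O(n^{1/3})$, so the critical Erdős–Rényi graph is essentially extremal among them. The proof bounds, at every radius, the number of disjoint balls in a sample. We also show that the exponent becomes $1$ when all expected degrees are at least two.

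## 1 Introduction

We study distances in random graphs whose edges are drawn independently. This class contains stochastic block models, the Chung–Lu model, and the sampling step of many learned generators. Following Chanpuriya, Musco, Sotiropoulos and Tsourakakis [7], we measure memorization by overlap.

**Definition 1 (Model, Volume and Overlap [7]).** For a nonzero symmetric $P\in[0,1]^{n\times n}$, a sample $G\sim\mathcal G(P)$ includes each pair $ij$ independently with probability $P_{ij}$. For independent samples $G_1,G_2$, set
$$V(P)=\mathbb E|E(G_1)|,\qquad Ov(P)=\frac{\mathbb E|E(G_1)\cap E(G_2)|}{V(P)}.$$

It is shown in [7] that low overlap limits the number of triangles and other short cycles. The experiments there reveal a second effect, which is left without a theoretical account: the models usually produce paths that are too short. A model with overlap $1$ can output a path on $n$ nodes, so any limit on distances must depend on overlap. We ask for the exact dependence:

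> *Among all edge independent models of a given volume and overlap, how large can distances be, and which models make them largest?*

### 1.1 Impossibility Results for Long Distances

Let $\operatorname{diam}(G)$ be the largest distance between two nodes in the same component. The *characteristic path length* is the average distance over such pairs, so it is at most $\operatorname{diam}(G)$. The notation $\tilde O$ hides a fixed power of $\log n$.

**Theorem 1 (Main Result – Expected Diameter).** *For any symmetric $P\in[0,1]^{n\times n}$, with $m=\min(n,V(P))$,*
$$\mathbb E_{G\sim\mathcal G(P)}[\operatorname{diam}(G)]=\tilde O\Big(1+m^{1/3}\big(Ov(P)\,V(P)\big)^{2/3}\Big).$$
*In particular, the expected diameter is $\tilde O(1+Ov(P)^{2/3}\,V(P))$.*

This bound is tight up to logarithmic factors throughout the range of volumes and overlaps, even for the characteristic path length (Thm. 5).

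The exponent may be unexpected. A chain of sparse communities of size $b$ has overlap about $1/b$. If each community is well connected, the diameter is about $n/b$ up to logarithms, which suggests exponent $1$. That exponent is correct when all expected degrees are at least two (Thm. 6). However, a community near its percolation threshold takes about $b^{1/3}$ steps to cross, and this raises the diameter to about $n/b^{2/3}$. Theorem 1 says that no choice of $P$ does substantially better.

We deduce Theorem 1 from a statement about every distance scale.

**Definition 2 (Packing Number).** A ball of radius $R$ is *full* if some node lies at distance exactly $R$ from its center. Let $N_R(G)$ be the largest number of disjoint full balls of radius $R$ in $G$.

**Theorem 2 (Bound on Expected Packing Number).** *For any symmetric $P\in[0,1]^{n\times n}$ and integer $R\ge1$, with $m=\min(n,V(P))$,*
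$$\mathbb E_{G\sim\mathcal G(P)}[N_R(G)]=\tilde O\Big(1+Ov(P)\,V(P)+\frac{m}{R^3}\Big).$$

### 1.2 Consequences

If $\|P\|_F=O(1)$, for instance if all $P_{ij}=O(1/n)$, then the expected diameter is $\tilde O(n^{1/3})$. The model may be subcritical, critical, supercritical, or any mixture of these.

If we keep each edge of an arbitrary graph of maximum degree $d$ with probability $O(1/d)$, then the expected diameter is $\tilde O(n/d^{2/3})$.

Theorem 2 also limits how well road-like networks can be imitated. A square grid has $\Omega(n/R^2)$ disjoint full balls of radius $R$. Suppose a model with $V(P)=\Theta(n)$ matches this count in expectation, at a radius between $\operatorname{polylog}n$ and $\sqrt n/\operatorname{polylog}n$. Then its overlap is at least $R^{-2}/\operatorname{polylog}n$.

These results are asymptotic. Our proof gives the factor $\log^{25}n$, so it does not give numerical predictions for the datasets of [7].

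### 1.3 Related Work

**Limits based on overlap.** The bounds of [7] concern short cycles and the clustering coefficient. The same authors later bounded short cycles in models with dependent edges [8]. We use their identity relating overlap to $\|P\|_F^2$. Their method of bounding subgraph counts does not control the diameter, since a supercritical model has many long paths that are not shortest paths.

**Diameters of random graphs.** The diameter of the Erdős–Rényi graph is known below, inside and above the critical window [12, 13, 10, 14]. Distances are also well studied for the Chung–Lu model [9] and for models with a limiting kernel [4].

The closest result to ours is due to Nachmias and Peres [13]. They prove an $O(n^{1/3})$ bound, in probability, for percolation on any graph of maximum degree $d\ge3$, provided that $p(d-1)\le 1+O(n^{-1/3})$. Their bound is sharper than ours where it applies. It rests on domination by a nearly critical branching process, whereas Theorem 1 needs no condition on degrees or criticality. Diameter bounds for very general degree sequences have recently been proved for a different family, uniform graphs with given degrees [1, 2].

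**Borrowed techniques.** Lemma 10 combines the Burton–Keane count of trifurcations [6] with ball growing [3]. Lemma 8 starts from a level-set bound on the spectral norm, as in [5]. The exploration in the proof of Theorem 5 is standard [11].

## 2 Impossibility Results for Long Distances

Deleting the diagonal of $P$ changes no distance and does not increase our bounds. We therefore assume that $P_{ii}=0$, and also that $n\ge3$. Write
$$M=Ov(P)\,V(P)=\sum_{i<j}P_{ij}^2,\qquad \mu_i=\sum_jP_{ij}^2,\qquad P(S,T)=\sum_{i\in S,\,j\in T}P_{ij}.$$
For a vector $f$, let $f(S)=\sum_{i\in S}f_i$. Thus $\mu([n])=2M$, and we think of $\mu(S)$ as the share of the overlap spent on $S$.

Let $B_H(S,t)$ be the set of nodes within distance $t$ of $S$ in a graph $H$. Let $\operatorname{ecc}_H(v)$ be the largest finite distance from $v$. A *geodesic* is a shortest path. Two elementary lemmas are used throughout.

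**Lemma 3.** *For all sets $S,T$, we have $\|P\mathbf 1_S\|_2^2\le\mu(S)|S|$ and $P(S,T)\le\sqrt{\mu(S)|S||T|}$.*

*Proof.* The columns of $P$ indexed by $S$ form a matrix of Frobenius norm $\sqrt{\mu(S)}$. Both bounds follow by Cauchy–Schwarz. ∎

**Lemma 4.** *Fix a node $v$, a vector $f\in[0,1]^n$ and $x>0$. Let $Y_t=B_G(v,t)$. Each of the following holds for all $t\ge0$ simultaneously, with probability at least $1-e^{-x}$:*

*(a) $\;0.6\sum_{i\in Y_t}\sum_{j\notin Y_{t+1}}P_{ij}f_j\le f(Y_{t+1})+x$.*

*(b) $\;f(Y_{t+1}\setminus\{v\})\le2\sum_{i\in Y_t}(Pf)_i+x$.*

*Proof.* Run breadth-first search from $v$. When processing $i$, query the pairs $ij$ with $j$ undiscovered one at a time, and let $\xi_{ij}\in\{0,1\}$ be the answers. For $y\in[0,1]$ we have $1-e^{-y}\ge0.6y$ and $e^y-1\le2y$. So, with sums over the queries made so far,
$$\exp\sum f_j(0.6P_{ij}-\xi_{ij})\qquad\text{and}\qquad\exp\sum f_j(\xi_{ij}-2P_{ij})$$
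are nonnegative supermartingales starting at $1$. Each ever exceeds $e^x$ with probability at most $e^{-x}$.

When $Y_t$ has just been processed, $\sum f_j\xi_{ij}=f(Y_{t+1}\setminus\{v\})$. At that point every query has $i\in Y_t$, and all pairs with $i\in Y_t$ and $j\notin Y_{t+1}$ have been queried. This gives (a) and (b). ∎

### 2.1 Diameter and Characteristic Path Length

We first deduce the main result from Theorem 2, which is proved in Section 3.

**Theorem 1 (restated).** $\mathbb E[\operatorname{diam}(G)]=\tilde O(1+m^{1/3}M^{2/3})$.

*Proof.* On a geodesic of length at least $2R$, nodes spaced $2R+1$ apart are centers of disjoint full balls. Hence
$$\operatorname{diam}(G)\le3R\,(N_R(G)+1).\tag{1}$$
If $1/8<M<m$, apply Theorem 2 with $R=\lceil(m/M)^{1/3}\rceil$. If $M\ge m$, use $\operatorname{diam}(G)\le\min(n,|E(G)|)$. If $M\le1/8$, then $\|P\|_2\le1/2$. The expected number of paths of length $k$ is then at most $n2^{-k}$, so the expected diameter is $O(\log n)$. ∎

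The bound is attained by a block model whose blocks form a chain.

**Theorem 5 (Tightness of Expected Diameter Bound).** *Let $n$ be large, let $d\ge1$, and let $K$ be an integer with $\max(d^2,6\ln n)\le K\le n/3$. There is a $P$ with $V(P)=\Theta(nd)$ and $Ov(P)\,V(P)=\Theta(K)$ whose samples, with probability $1-o(1)$, have characteristic path length*
$$\Omega\big(n^{1/3}K^{2/3}/\log^{1/3}n\big).$$

By Cauchy–Schwarz, volume $\Theta(nd)$ forces $M=\Omega(d^2)$. For $M\ge n$, the trivial bound $n$ takes over. Volumes below $n$ are obtained by adding isolated nodes.

*Proof.* We use the following fact. If $0<\delta\le1/2$ and $p\ge(1+\delta)/b$, then $G(b,p)$ has a component with at least $\delta b/4$ nodes, except with probability $be^{-\Omega(\delta^3b)}$.

To see this, explore the components in turn, processing one node per step. While at most $\delta b/2$ nodes have been discovered, the numbers of new neighbors dominate independent binomials of mean at least $(1-\delta/2)(1+\delta)\ge1+\delta/4$. By a Chernoff bound, with the stated probability, the first $t$ binomials sum to at least $t$ for every $t\in[\delta b/4,b]$. A component that ends at step $t$ leaves exactly $t$ discovered nodes, fewer than $t$ of which were found as neighbors. So no component ends at a step in $[\delta b/4,\delta b/2]$, and the fact follows.

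Now take disjoint sets $X,X'$ of size $a=\lfloor n/3\rfloor$, each with internal edge probability $2d/a$. They contribute $\Theta(nd)$ to the volume and $O(d^2)$ to $M$. With probability $1-o(1)$, each contains a component with at least $a/8$ nodes. It suffices to connect these two components while keeping $X$ far from $X'$, since they then supply $\Omega(n^2)$ distant pairs.

Set $b=\lfloor n/(3K)\rfloor$ and $\delta=(C\ln n/b)^{1/3}$, for a large constant $C$.

*Case $\delta\le1/2$.* Take blocks $S_1,\dots,S_K$ of $b$ new nodes each. Use probability $(1+\delta)/b$ inside each block, $\delta/b$ between consecutive blocks, and $1/n$ on $X\times S_1$ and $X'\times S_K$. This adds $O(n)$ to the volume and $\Theta(K)$ to $M$.

Each block has a component of size at least $\delta b/4$, except with probability $be^{-\Omega(\delta^3b)}$. Given these components, each consecutive pair, including the two end pairs, fails to be joined with probability $e^{-\Omega(\delta^3b)}$. For large $C$, the whole chain is therefore connected with probability $1-o(1)$.

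Let $Q$ be the restriction of $P$ to the blocks, and let $\varphi$ equal $e^k$ on $S_k$. Entrywise,
$$Q\varphi\le\big(1+\delta+\delta(e+e^{-1})\big)\varphi\le e^{5\delta}\varphi.$$
So the expected number of paths of length $T$ from $S_1$ to $S_K$ inside the blocks is at most $be^{1-K+5\delta T}$. Summing over $T\le\min(n,K/(10\delta))$ gives at most $n^2e^{1-K/2}=o(1)$. Thus $X$ and $X'$ are at distance at least $K/(10\delta)$, which has the claimed order.

*Case $\delta>1/2$.* Here $K=\Omega(n/\log n)$, so distance $K$ suffices. Use a fixed path on $K$ new nodes. Join its first node to each node of $X$, and its last node to each node of $X'$, with probability $n^{-1/2}$. This adds $O(n)$ to the volume and $\Theta(K)$ to $M$, and connects the two components with probability $1-o(1)$. ∎

### 2.2 Models with Expected Degree at Least Two

The blocks above have expected degree close to one. Such low degrees are necessary.

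**Theorem 6 (Bound Without Low Degree Nodes).** *If $\sum_{j\ne i}P_{ij}\ge2$ for all $i$, then*
$$\mathbb E[\operatorname{diam}(G)]=O\big((1+Ov(P)\,V(P))\log n\big).$$

*Proof.* With probability at least $1-1/n$, Lemma 4(a) holds for every $v$, with $f=\mathbf 1$ and $x=2\ln n$. Let $R=\lceil C\ln n\rceil$, and suppose that a full ball $Y_R$ has $\mu(Y_R)<1/100$. For $t<R$, Lemma 3 gives $P(Y_t,Y_{t+1})\le0.1|Y_{t+1}|$, so
$$1.2|Y_t|-x\le1.06|Y_{t+1}|.$$
The ball is full, so $|Y_t|\ge t$. Hence $|Y_{t+1}|\ge1.1|Y_t|$ for $50x\le t<R$, which is impossible when $C$ is large. Thus $N_R(G)\le200M$, and (1) finishes the proof. ∎

This is tight up to the logarithm. Take a fixed cycle on $K\le n/2$ nodes, together with an Erdős–Rényi graph of expected degree two on the other nodes.

## 3 Bounding the Packing Number

Consider a node $w$ in the middle of a geodesic of length about $R$, and the total probability of the pairs that join $w$ to nodes of large eccentricity. Up to logarithms, there are three cases.

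1. This total is below $1/R$. Only about $m/R^2$ such nodes lie on long geodesics (Lemma 11).
2. At least $1/R$ of it comes from nodes far from $w$. An added edge can then turn $w$ into a three-way junction, and junctions are scarce (Lemmas 10 and 11).
3. It comes mostly from nodes near $w$. A long stretch of such nodes requires a private share of $M$ (Lemmas 9 and 12).

Fix $\ell=10\lceil\log_2n\rceil$. We will often add or delete a few edges.

**Lemma 7.** *Let $\mathcal A$ be a set of graphs. For any pair $e$,*
$$P_e\Pr[G+e\in\mathcal A]\le\Pr[G\in\mathcal A].$$
*For any set $F$ of pairs, each of probability at most $1/2$,*
$$\Pr[F\subseteq E(G),\ G-F\in\mathcal A]\le\Pr[G\in\mathcal A]\prod_{e\in F}2P_e.$$

*Proof.* By independence, the first left-hand side equals $\Pr[e\in E(G),\,G\in\mathcal A]$. The second equals $\Pr[F\cap E(G)=\emptyset,\,G\in\mathcal A]\prod_{e\in F}\frac{P_e}{1-P_e}$. ∎

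### 3.1 Heavy Nodes and Guided Paths

Call $v$ *heavy* if $\Pr[\mu(B_G(v,\ell))\ge1/4]\ge1-n^{-2}$. Let $U$ be the set of all other nodes, and let $P_U$ be the corresponding principal submatrix. The set $U$ is deterministic. Every $i\in U$ has $\mu_i<1/4$, and hence $P_{ij}<1/2$ for all $j$.

**Lemma 8.** $\|P_U\|_2\le\lambda:=160(\ln n)(1+\ln n)$.

*Proof.* We may assume $|U|\ge2$. Let $\sigma$ be the maximum of $P(A,B)/\sqrt{|A||B|}$ over disjoint nonempty $A,B\subseteq U$. Splitting $U$ at random shows that $P(S,T)\le4\sigma\sqrt{|S||T|}$ for all $S,T\subseteq U$.

Let $u$ be a nonnegative unit top eigenvector of $P_U$, sorted in decreasing order. Write $u=\sum_kc_k\mathbf 1_{[k]}/\sqrt k$ with $c_k\ge0$. Then
$$\sum_kc_k=\sum_ku_k(\sqrt k-\sqrt{k-1})\le\sqrt{1+\ln n}.$$
So $\|P_U\|_2\le4\sigma(1+\ln n)$. It remains to rule out $\sigma\ge10x$, where $x=4\ln n\ge4$.

Suppose $\sigma\ge 10x$, and let $A,B$ attain the maximum, with $|A|\le|B|$. Deleting a node cannot increase the ratio. So for all $i\in A$ and $j\in B$,
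$$P(i,B)\ge d_A:=\tfrac\sigma2\sqrt{|B|/|A|},\qquad P(j,A)\ge d_B:=\tfrac\sigma2\sqrt{|A|/|B|}.$$
Note that $d_A\ge5x$ and $d_Ad_B\ge25x^2$.

Fix $v\in A$ and keep only the edges between $A$ and $B$. In this subgraph, let $A_t$ be the nodes of $A$ within distance $2t$ of $v$, and $B_t$ the nodes of $B$ within distance $2t+1$. Apply Lemma 4 to the subgraph. Use part (a) with $f=\mathbf 1_A$ and $f=\mathbf 1_B$, and part (b) with $f_j=P_{aj}\mathbf 1[j\in B]$ for each $a\in A$. All these bounds hold with probability at least $1-(n+2)e^{-x}\ge1-n^{-2}$.

Assume that they hold and that $\mu(B_G(v,\ell))<1/4$. For $t<\ell/2$, part (a) and Lemma 3 give
$$d_A|A_t|\le P(A_t,B_t)+2|B_t|+2x\le\tfrac12|A_t|+\tfrac52|B_t|+2x,$$
so $|B_t|\ge d_A|A_t|/5$. Summing part (b) over $a\in A_{t+1}$ and using Lemma 3 gives
$$P(A_{t+1},B_t)\le2\|P\mathbf 1_{A_{t+1}}\|_2^2+x|A_{t+1}|\le(2+x)|A_{t+1}|.$$
Part (a) now yields
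$$d_B|B_t|\le P(A_{t+1},B_t)+2|A_{t+1}|+2x\le4x|A_{t+1}|.$$
Therefore $|A_{t+1}|\ge5|A_t|$ for all $t<\ell/2$, which is impossible since $5^{\ell/2}>n$.

So $\mu(B_G(v,\ell))\ge1/4$ whenever the bounds hold. This makes $v$ heavy, contradicting $v\in U$. ∎

For $i\in U$, let $h_i=\sqrt{\mu_i+1/n}\le1$. Define
$$g=\sum_{k\ge0}\Big(\frac{P_U}{2\lambda}\Big)^kh,\qquad\nu(S)=\sum_{i\in S}g_i^2,\qquad\varepsilon=\frac{1}{\ell(16\lambda)^{10}}.$$
Then $g\ge h$ and $P_Ug\le2\lambda g$ entrywise. Also $\|g\|_2\le2\|h\|_2$, so $\nu(U)\le8M+4$ and $\|g\|_1\le2n$.

**Lemma 9.** *For each $v\in U$, fix a set $W(v)\subseteq U$ with $\nu(W(v))\le\varepsilon$. Call a sequence $v_0,\dots,v_\ell\in U$ guided by $W$ if $v_t\in\bigcup_{p<t}W(v_p)$ for at least $\ell/5$ indices $t$. Then*
$$\sum_{\text{guided sequences}}\ \prod_{t=1}^\ell2P_{v_{t-1}v_t}\le n^{-2}.$$

*Proof.* Fix $\ell/5$ indices at which the condition is required, in at most $2^\ell$ ways. Multiply each term by $\sqrt n\,g_{v_\ell}\ge1$, and sum over $v_\ell,v_{\ell-1},\dots$ in that order.

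An unconstrained step from $i$ contributes $\sum_{j\in U}2P_{ij}g_j\le4\lambda g_i$. A constrained step must enter a set $S$ that is determined by the earlier nodes and has $\nu(S)\le\ell\varepsilon$. It contributes
$$\sum_{j\in S}2P_{ij}g_j\le2\sqrt{\mu_i\,\nu(S)}\le2(16\lambda)^{-5}g_i.$$
The total is at most $2^\ell\sqrt n\,\|g\|_1(4\lambda)^\ell(16\lambda)^{-\ell}\le2n^{3/2}2^{-\ell}\le n^{-2}$. ∎

### 3.2 Forks, Exposed Nodes and Faint Paths

Fix an integer $s\ge1$ and a threshold $\theta\in(0,1]$. Set
$$r=8s,\qquad\rho=2r\ell,\qquad L(H)=\{u:\operatorname{ecc}_H(u)\ge r\}.$$
An ordered edge $(w,u)$ of $G$ is a *fork* if the following hold in $G-wu$:

- the distance from $w$ to $u$ exceeds $\rho$ (it may be infinite);
- $u$ starts a geodesic of length $r$;
- $w$ is the midpoint of a geodesic of length $2r$.

These two paths remain geodesics in $G$. Indeed, a shortcut through $wu$ would give a walk of length at most $4r\le\rho$ from $w$ to $u$ in $G-wu$. We call $w$ the *base* of the fork.

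**Lemma 10.** *Every graph $G$ on $n$ nodes has at most $8N_s(G)$ forks.*

*Proof. A local count.* Let $\mathcal F$ be a nonempty set of forks with bases in $B_G(c,t)$, where $t\le8r\log_2n$. We find at least $|\mathcal F|/4$ disjoint full $s$-balls, each lying within distance $2r$ of one of these bases.

Let $H$ be the graph induced on $B_G(c,t+2r)$. An edge of $H$ that is not a bridge lies on a fundamental cycle of a breadth-first tree from $c$. That cycle has length at most $2(t+2r)+1\le\rho+1$. So all edges of $\mathcal F$ are bridges of $H$. Deleting them leaves *pieces*, which these edges join into a tree. Call the endpoints of the deleted edges *portals*.

Call a piece *good* if it is a leaf of the tree, or if it has degree two and contains the base of a fork in $\mathcal F$. In a tree, the degrees that are at least three sum to at most three times the number of leaves. Charging each fork to the piece that contains its base, we see that there are at least $|\mathcal F|/4$ good pieces.

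Every good piece contains a geodesic of $G$ of length $r$ that starts at a portal. For a leaf, this follows from the definition of a fork. For a piece of degree two, at most one half of the geodesic through the base can use the other deleted edge, so the other half stays inside.

Consider the nodes at positions $0,4s,8s$ on this geodesic. The piece has at most two portals, so one of these nodes, say $z$, is at distance at least $2s$ from both. The ball $B_G(z,s)$ is full and lies within distance $1+r+s\le2r$ of a base, hence inside $H$. It avoids the portals of its piece, so it stays in that piece. This proves the local count.

*Ball growing.* While unprocessed forks remain, let $c$ be the base of one. Let $f(t)$ count the unprocessed forks with bases in $B_G(c,t)$. Since $1\le f\le n^2$, there is a $t\le8r\log_2n$ with $f(t+4r)\le2f(t)$. Apply the local count to the $f(t)$ inner forks, and mark all $f(t+4r)$ forks as processed.

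The new balls lie inside $B_G(c,t+2r)$, and all later balls lie outside it. So we obtain disjoint full balls, at least one for every eight forks. ∎

Call $w$ *exposed* if it is the midpoint of a geodesic of length $2r$ and
$$P\big(w,\,L(G)\setminus B_G(w,\rho)\big)\ge\theta.$$
For a path $a,i,j,b$ in $G[U]$, let $G^-$ be $G$ with its three edges deleted. Call the path *faint* if $a,b\in L(G^-)$ and both $P(i,L(G^-))$ and $P(j,L(G^-))$ are at most $(\ell+1)\theta$.

**Lemma 11.** *In expectation, there are at most $8\,\mathbb E[N_s]/\theta$ exposed nodes and at most $8\lambda(\ell+1)^2\theta^2m$ faint paths.*

*Proof.* If $w$ is exposed and $u\in L(G)\setminus B_G(w,\rho)$, then $(w,u)$ is a fork of $G+wu$. By Lemmas 7 and 10,
$$\theta\,\mathbb E[\#\text{exposed}]\le\sum_{w,u}P_{wu}\Pr[(w,u)\text{ is a fork of }G+wu]\le\mathbb E[\#\text{forks}]\le8\,\mathbb E[N_s].$$

For faint paths, use Lemma 7 to replace $G^-$ by $G$, with the factor $8P_{ai}P_{ij}P_{jb}$. Inside the expectation, the sums over $a\in L(G)$ and $b\in L(G)$ each contribute at most $(\ell+1)\theta$. The remaining sum is $P(U,U)\le\min(2V(P),\lambda n)\le\lambda m$. ∎

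### 3.3 From One Scale to the Next

Let $\kappa=96\ell$, so that $\kappa s=6\rho$.

**Lemma 12.** *For all $s\ge1$ and $\theta\in(0,1]$,*
$$\mathbb E[N_{\kappa s}]\le\frac{9}{\theta r}\,\mathbb E[N_s]+O(\ell^{22})(1+M)+O(\ell^4)\,\frac{\theta^2m}{r}.$$

*Proof.* Take $N_{\kappa s}(G)$ disjoint full balls of radius $6\rho$, and a geodesic of length $3\rho$ from each center. Call these geodesics *segments*. Distinct segments are at distance more than $6\rho$.

**Step 1: branch nodes.** For a segment $\gamma$, write $G_\gamma=G-E(\gamma)$. Call $w\in\gamma$ a *branch node* if $\operatorname{ecc}_{G_\gamma}(w)\ge r/2$ and no other node of $\gamma$ is within distance $r$ of $w$ in $G_\gamma$.

For each branch node, choose $z$ at distance $2s$ from $w$ in $G_\gamma$. No path of length at most $s$ from $z$ in $G$ reaches $\gamma$, as we see by considering its first visit. So $B_G(z,s)$ is full and lies in $B_{G_\gamma}(w,3s)$. These balls are disjoint, because $6s\le r$ and segments are far apart. Hence there are at most $N_s(G)$ branch nodes in total.

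A *run* is a subpath $v_0,\dots,v_\ell$ of a segment whose nodes are all at least $r$ steps from both ends of the segment. Each segment contains $r$ disjoint runs. A run is *clean* if it lies in $U$ and contains no exposed node, no branch node and no faint path.

In Steps 2 and 3, fix a clean run on a segment $\gamma$, and let $G^0$ be $G$ with the edges of the run deleted.

**Step 2: nearby nodes supply the probability.** We claim that for each $1\le t\le\ell-2$, some $w\in\{v_t,v_{t+1}\}$ satisfies
$$P\big(w,B_{G^0}(v_p,2\rho)\big)\ge\theta\quad\text{for some run node }v_p\ne w.\tag{2}$$

Let $G^-$ be $G$ without the edges of the path $v_{t-1},v_t,v_{t+1},v_{t+2}$. Both ends of this path lie in $L(G^-)$, and the path is not faint. So $P(w,L(G^-))>(\ell+1)\theta$ for some $w\in\{v_t,v_{t+1}\}$.

A node of $L(G^-)$ outside $B_G(w,\rho)$ also lies in $L(G)$, since its $r$-ball is unaffected by the deletion. As $w$ is not exposed, such nodes contribute less than $\theta$. It therefore suffices to show that every $u\in L(G^-)\cap B_G(w,\rho)$ lies in one of the $\ell$ balls $B_{G^0}(v_p,2\rho)$ with $v_p\ne w$.

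Let $v_p$ be the last run node on a geodesic of $G$ from $w$ to $u$. Then $u\in B_{G^0}(v_p,\rho)$. We are done if $v_p\ne w$. We are also done if $v_p=w$ and another run node is within distance $2r$ of $w$ in $G^0$.

Suppose neither holds. Then no other node of $\gamma$ is within distance $r$ of $w$ in $G_\gamma$. Such a node would lie outside the run, and at most $r$ further steps along $\gamma$ would reach $v_0$ or $v_\ell$ in $G^0$. Since $w$ is not a branch node, it follows that $\operatorname{ecc}_{G_\gamma}(w)<r/2$.

The component of $w$ in $G_\gamma$ thus has diameter less than $r$ and meets $\gamma$ only in $w$. Both edges of $\gamma$ at $w$ are absent from $G^-$, so it is also a component of $G^-$. It contains $u$, because $G^0\subseteq G^-$. This contradicts $u\in L(G^-)$ and proves the claim.

**Step 3: private shadows.** For any graph $H$ and $v\in U$, let $W_H(v)$ consist of the $w\in U$ such that

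- (i) $P(w,B_H(v,2\rho))\ge\theta$, and
- (ii) $P(w,L(H)\setminus B_H(S,\rho))<\theta$ for some set $S$ of at most $\ell+1$ nodes.

Every run node $w$ satisfies (ii) for $H=G^0$, with $S$ the node set of the run. Indeed, $B_{G^0}(S,\rho)=B_G(S,\rho)$, so $L(G^0)\setminus B_{G^0}(S,\rho)\subseteq L(G)\setminus B_G(w,\rho)$, and $w$ is not exposed.

By (2), at least $(\ell-2)/2$ indices $t$ have $v_t\in W_{G^0}(v_p)$ for some $p\ne t$. After reversing the run if necessary,
$$v_t\in\bigcup_{p<t}W_{G^0}(v_p)\quad\text{for at least }(\ell-2)/4\ge\ell/5\text{ indices }t.\tag{3}$$

The *shadow* of a segment $\gamma'$ is the set of $w\in U$ with $P(w,B_G(\gamma',2\rho))\ge\theta$. Its *private shadow* $\Sigma(\gamma')$ consists of the nodes of its shadow that lie in at most $\ell+2$ shadows. We claim that
$$W_{G^0}(v_p)\subseteq\Sigma(\gamma)\quad\text{for all }p.\tag{4}$$

Let $w\in W_{G^0}(v_p)$, and let $S$ be as in (ii). By (i), $w$ is in the shadow of $\gamma$. At most $\ell+1$ segments are within distance $3\rho$ of $S$ in $G$. Let $\gamma'\ne\gamma$ be any segment not among these.

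The set $B_G(\gamma',2\rho)$ avoids both $\gamma$ and $B_{G^0}(S,\rho)$. In $G^0$, its nodes are still connected to the geodesic $\gamma'$, whose length is at least $2r$. So they lie in $L(G^0)$. By (ii), $w$ is not in the shadow of $\gamma'$. This proves (4).

**Step 4: clean runs need large private shadows.** Let $W'_H(v)=W_H(v)$ if $\nu(W_H(v))\le\varepsilon$, and let $W'_H(v)=\emptyset$ otherwise. This family depends only on $H$, and not on the choice of segments.

Let $\mathcal B$ be the event that $G[U]$ contains a path $\pi$ of length $\ell$ that is guided by $W'_{G-E(\pi)}$. By Lemmas 7 and 9, summing over all potential paths in $U$,
$$\Pr[\mathcal B]\le\mathbb E\Big[\sum_{\pi}\mathbf 1[\pi\text{ is guided by }W'_G]\prod_{e\in\pi}2P_e\Big]\le n^{-2}.$$

By (3) and (4), outside $\mathcal B$ every segment with a clean run has $\nu(\Sigma(\gamma))>\varepsilon$. Each node lies in at most $\ell+2$ private shadows. So the number of such segments is at most
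$$(\ell+2)\,\nu(U)/\varepsilon=O(\ell^{22})(1+M).$$
The event $\mathcal B$ contributes at most $1/n$ to the expected number of segments.

**Step 5: the remaining segments.** Balls of radius $\ell$ centered on different segments are disjoint, and $\mu([n])=2M$. So in expectation at most $8M+1/n$ segments contain a heavy node.

Finally, consider a segment that lies in $U$ and has no clean run. Each of its $r$ disjoint runs contains an exposed node, a branch node or a faint path. By Step 1 and Lemma 11, the expected number of such segments is at most
$$\frac1r\Big(\frac{8\,\mathbb E[N_s]}\theta+\mathbb E[N_s]+8\lambda(\ell+1)^2\theta^2m\Big).$$
Adding these counts proves the lemma. ∎

*Proof of Theorem 2.* Let $F(R)=1+M+m/R^3$. We claim that, for some $\Lambda=O(\ell^{22})$ with $\Lambda\ge1$, and all $s\ge1$,
$$\mathbb E[N_{\kappa s}]\le\frac{\mathbb E[N_s]}{2\kappa^3}+\Lambda F(\kappa s).\tag{5}$$

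If $r\ge18\kappa^3$, apply Lemma 12 with $\theta=18\kappa^3/r$. Its last term is then $O(\ell^{13})\,m/(\kappa s)^3$.

If $r<18\kappa^3$, then $\kappa s=O(\ell^4)$. Every full ball contains an edge, so $\mathbb E[N_R]\le m$ for all $R\ge1$. In this case $m=O(\ell^{12})\,m/(\kappa s)^3$, and (5) follows.

We have $F(s)\le\kappa^3F(\kappa s)$ and $\mathbb E[N_1]\le F(1)$. Induction on (5) therefore gives $\mathbb E[N_{\kappa^j}]\le2\Lambda F(\kappa^j)$ for all $j\ge0$. Since $N_R$ is nonincreasing in $R$, rounding $R$ down to a power of $\kappa$ gives
$$\mathbb E[N_R]\le2\Lambda\kappa^3F(R)=O(\log^{25}n)\Big(1+M+\frac m{R^3}\Big).\qquad∎$$

## 4 Conclusion

Overlap constrains the large-scale geometry of edge independent models as well as their short cycles. Up to logarithmic factors, a sparse model with overlap $Ov$ can reach distance $Ov^{2/3}\,n$ and no more. With all expected degrees at least two, it can reach only $Ov\cdot n$.

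The correct logarithmic factor remains open. In particular, we do not know whether $\|P\|_F=O(1)$ implies expected diameter $O(n^{1/3})$. It would also be interesting to know whether the node independent models of [8] obey a similar trade-off.
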